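\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cY}{\mathcal Y}
\newcommand{\balpha}{\bm\alpha}
\newcommand{\bLambda}{\bm\Lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Extra Profiles Repair a Wrong Block Structure?\\
A Sharp Exponential Threshold for Full-Rank Dirichlet Blockwise Mixed Membership Models}
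\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blockwise mixed membership model (BM$^3$) of Kang and Gu divides a subject's measurements into blocks and gives each block one of $K$ extreme profiles. Its identifiability theory compares models with the same $K$, although $K$ is selected from data. We ask how many profiles a model with the wrong blocks needs in order to imitate the true model. Let the truth have $B$ blocks, fixed Dirichlet parameters, and conditional probability tables from a fixed finite list, each of full column rank. As $B\to\infty$, there is a sharp exponential threshold, given by Wyner's common information, and it is the same for every wrong partition. At any smaller exponential rate, a Dirichlet BM$^3$ with a wrong partition stays bounded away from the truth in total variation. At any larger rate, every partition can approximate the truth. On this scale, misplacing one measurement costs as much as using a latent class model, namely $K^{(1-o(1))B}$ profiles when the blocks also grow. The proof rests on a result about Dirichlet process means: if a base measure on the simplex yields a Dirichlet distributed mean, then it is supported on the vertices or on the whole simplex, with exactly one exception. Without the Dirichlet restriction on the fitted model, $K^2$ profiles repair one misplaced measurement exactly.
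\end{abstract}

\section{Introduction}
\subsection{Background}
\citet{KG} introduced the BM$^3$ to study Parkinson's disease with data from the Parkinson's Progression Markers Initiative (PPMI). The model extends the grouped model of \citet{GEXD} to repeated measurements. It lies between the latent class model \citep[LCM;][]{Goodman}, which has a single block, and the Grade of Membership model \citep[GoM;][]{Woodbury}, in which each measurement is its own block. The estimated partition carries much of the scientific content, since its blocks are read as syndromes and periods of the disease.

Both papers prove that the partition is identifiable under rank conditions, among models with the same number of profiles. In the PPMI analysis that number is chosen by an information criterion, and the selected three-profile model is then compared with a three-class LCM and a three-profile GoM. This leaves open whether a different partition, given some additional profiles, would describe the same population equally well. If a few additional profiles were enough, the estimated syndromes and periods would depend on where the search over $K$ had stopped.

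\subsection{Challenges of an Unknown Number of Profiles}
Three difficulties arise. First, the usual rank arguments cannot answer the question. They remain valid for any distribution of the membership vector, and we show that with an unrestricted distribution, $K^2$ profiles absorb one misplaced measurement. A larger lower bound has to use the Dirichlet assumption. Existing comparisons of model size do not use it. \citet{EFJ} represent a GoM as an LCM with exponentially many classes. \citet{MM} prove that exponentially many classes are necessary to represent restricted Boltzmann machines. In both cases the imitating model is an LCM, whereas ours may have all but two of its blocks right.

Second, the concentration of the fitted Dirichlet distribution is unknown. \citet{DCTN} relate admixture models to mixtures of products and study overfitted models with exchangeable words, and a recent preprint \citep{Geo} determines the document length needed to identify the concentration. When the number of profiles can grow, the concentration is no longer determined in the limit. For example, $\mathrm{Beta}(\tau+\frac12,\tau+\frac12)$ is the law of a Dirichlet process mean both for a two-point base measure with concentration $2\tau+1$ and for the arcsine base measure with concentration $\tau$ \citep[Section~2]{LP}. We must control all such representations on a simplex of any dimension.

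Third, the fitted partition is arbitrary. It may contain a very large block, break up every true block, or differ from the truth in one measurement among many.

\subsection{Our Contributions}
Throughout, the true Dirichlet parameters are fixed and the true tables come from a fixed finite list of matrices of full column rank. Theorem~\ref{thm:main} finds the number of profiles that a Dirichlet BM$^3$ with a wrong partition needs for vanishing total variation error, up to a factor $\exp\{o(B)\}$ as the number $B$ of true blocks grows. The answer does not depend on how wrong the partition is. It follows that, for many long blocks, the partition stays identifiable among Dirichlet models with up to $K^{(1-\varepsilon)B}$ profiles, and that the rate $\log K$ cannot be improved.

For an LCM, the role of common information goes back to \citet{Wyner}, and our upper bound is an application of his soft covering method. The new part is the matching lower bound for every wrong partition. Its main ingredient is Theorem~\ref{thm:means}, which determines the possible supports of a base measure on the simplex whose Dirichlet process mean has a Dirichlet law. We use the transform identity of \citet{CR}, whose multivariate and hypergeometric forms were developed by \citet{KT} and \citet{LR}. We are not aware of an earlier classification of this kind. Finally, Theorem~\ref{thm:free} treats an unrestricted membership distribution. If each true block has at least two measurements, the logarithm of the cost is then determined up to constants by the numbers of split and merged blocks.

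Section~2 sets up the models. Section~3 states the threshold and its consequences, and Section~4 removes the Dirichlet restriction. Section~5 gives bounds for a fixed number of blocks, and Section~6 discusses limitations. All proofs are in the Supplementary Material that follows.

\section{Blockwise Mixed Membership Model}
\subsection{Notation and Setup}
Write $[K]=\{1,\ldots,K\}$, and let $\Delta^{K-1}$ be the probability simplex, with vertices $\mathbf v_1,\ldots,\mathbf v_K$. Entropy $H$ and mutual information $I$ use natural logarithms, and $\TV(P,Q)=\sup_{\cY}|P(\cY)-Q(\cY)|$. We suppress the subject index. The observations $y_e$ are indexed by a finite set $\cI$ of symptom--time pairs $e=(j,t)$ with $j\in[p]$. Observation $e=(j,t)$ takes values in $[d_j]$. Its distribution under profile $k$ is the $k$th column $\lambda_{e,k}$ of a $d_j\times K$ table $\bLambda_j$.

The true block structure is a partition $\cS=\{S_1,\ldots,S_B\}$ of $\cI$. A design with $G$ symptom groups and $R$ periods has $B=GR$, but we allow blocks of any shape and size. A subject draws $\pi\sim\Dir(\balpha)$, then independent memberships $z_1,\ldots,z_B$ from $\pi$, and then independent responses $y_e\sim\lambda_{e,z_b}$ for $e\in S_b$. The law of $y$ is
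\begin{equation}\label{eq:true}
P=\E\bigotimes_{b=1}^B P_{b,\pi},\qquad
P_{b,\pi}=\sum_{k=1}^K\pi_k\bigotimes_{e\in S_b}\lambda_{e,k}.
\end{equation}

\begin{assumption}\label{as}
The integer $K\ge2$, the vector $\balpha\in(0,\infty)^K$ and the tables $\bLambda_1,\ldots,\bLambda_p$ are fixed, and each table has column rank $K$.
\end{assumption}

The rank condition holds generically when all $d_j\ge K$, as in the PPMI model with $d_j=4$ and $K=3$. Constants below may depend on the objects in Assumption~\ref{as}. They do not depend on $\cI$ or $\cS$ unless we say so.

\subsection{Working Block Structure}
A \emph{working model} consists of a partition $\cW$ of $\cI$, a number $M$ of profiles, response distributions $\mu_{e,u}$ for $e\in\cI$ and $u\in[M]$, and a random membership vector $\omega\in\Delta^{M-1}$. Its law is
\begin{equation}\label{eq:work}
Q=\E\bigotimes_{W\in\cW}\Big[\sum_{u=1}^M\omega_u\bigotimes_{e\in W}\mu_{e,u}\Big].
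\end{equation}
It is a \emph{Dirichlet working model} if $\omega\sim\Dir(\bm\beta)$ for some $\bm\beta\in(0,\infty)^M$. We put no restriction on $\bm\beta$ or on the number of working blocks. The $\mu_{e,u}$ may vary with time and need not satisfy a rank condition.

\section{Model Identifiability}
The threshold is expressed through the following quantity of \citet{Wyner}, in the multivariate form of \citet{LXC}.

\begin{definition}[Common Information]
For a law $q$ on a finite product space, $C(q)$ is the minimum of $I(U;y)$ over pairs $(U,y)$ such that $y\sim q$, $U$ takes finitely many values, and the coordinates of $y$ are independent given $U$. The common information of the model \eqref{eq:true} is
\[
\cC=\sup_{\pi\in\Delta^{K-1}}\sum_{b=1}^B C(P_{b,\pi}).
\]
\end{definition}

\begin{theorem}[Sharp Threshold]\label{thm:main}
Suppose Assumption~\ref{as} holds, and let $\varepsilon>0$. There are positive constants $\delta$, $c$ and $B_0$ such that the following hold for every true block structure with $B\ge B_0$.
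\begin{enumerate}
\item[(a)] Every Dirichlet working model with $\cW\ne\cS$ and $\log M\le\cC-\varepsilon B$ satisfies $\TV(P,Q)\ge\delta$.
\item[(b)] For every partition $\cW$ and every $M$ with $\log M\ge\cC+\varepsilon B$, some Dirichlet working model with this partition and $M$ profiles satisfies $\TV(P,Q)\le c/B$.
\end{enumerate}
\end{theorem}

The correct partition needs only $K$ profiles. The LCM, the GoM, and a BM$^3$ with one cut-point moved by one visit all need $\exp\{\cC+o(B)\}$. The separation $\delta$ does not shrink as $B$ grows, even if only one observation is misplaced.

As an example, let $K=2$ and let each block contain two binary observations, each of which reports the wrong membership with probability $a<1/2$. Write $h$ for the binary entropy. The information $I(z_b;y_{S_b})$ bounds $C(P_{b,\pi})$ from above and is largest at the uniform $\pi$, where the two agree by Wyner's formula for the doubly symmetric binary source. Hence $\cC=B\{\log2+h(2a(1-a))-2h(a)\}$. For $a=0.1$ the threshold grows by a factor of about $1.67$ with each block. In general we have the following explicit ranges.

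\begin{corollary}[Identifiability with Excess Profiles]\label{cor:id}
Under Assumption~\ref{as}, in each of the following cases there are $\delta>0$ and $B_0$ such that, for $B\ge B_0$, a Dirichlet working model with $\TV(P,Q)<\delta$ must have $\cW=\cS$.
\begin{enumerate}
\item[(a)] Each true block has at least two observations and $M\le\exp(c_0B)$, for a suitable constant $c_0>0$.
\item[(b)] Each true block has at least $L$ observations and $M\le K^{(1-\varepsilon)B}$, where $\varepsilon>0$ is arbitrary and $L=L(\varepsilon)$ is large enough.
\end{enumerate}
\end{corollary}

We next explain where the threshold comes from. For $\tau>0$, let $w_l=V_l\prod_{i<l}(1-V_i)$ with independent $V_l\sim\mathrm{Beta}(1,\tau)$. If $\nu_1,\nu_2,\ldots$ are independent draws from a law $\cG$, independent of the weights, we call $\sum_lw_l\nu_l$ the \emph{Dirichlet mean} of $\cG$ with concentration $\tau$.

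Most working profiles can be summarized by a point of the simplex, which records the proportions of true profiles that they imitate. Unless one working block is very large, a good fit forces the true $\pi$ to be, in the limit, a Dirichlet mean of these points. The first weight $w_1$ is near one with positive probability, so some subjects follow a single working profile almost everywhere. Wherever the summary points accumulate, there must therefore be enough working profiles to serve as an LCM. The next theorem says where they can accumulate. Put $\alpha_0=\sum_k\alpha_k$.

\begin{theorem}[Dirichlet Laws as Dirichlet Means]\label{thm:means}
Let $K\ge2$, $\balpha\in(0,\infty)^K$ and $\tau>0$. Let $\cG$ be a probability measure on $\Delta^{K-1}$ whose Dirichlet mean with concentration $\tau$ has law $\Dir(\balpha)$. Then exactly one of the following holds, and each case occurs.
\begin{enumerate}
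\item[(i)] $\tau=\alpha_0$ and $\cG=\sum_k(\alpha_k/\alpha_0)\delta_{\mathbf v_k}$.
\item[(ii)] $\tau<\alpha_0$ and the support of $\cG$ is all of $\Delta^{K-1}$.
\item[(iii)] $K=3$, $\balpha=(1,1,1)$, $\tau=3/2$, and $\cG$ is the equal mixture of the $\mathrm{Beta}(\frac12,\frac12)$ laws on the three edges of the triangle.
\end{enumerate}
\end{theorem}

Case (ii) incurs the full cost $\cC$. We show that cases (i) and (iii) are incompatible with even one wrongly split or wrongly merged pair of observations. Thus the flat Dirichlet law on three profiles is an exception in Theorem~\ref{thm:means} but not in Theorem~\ref{thm:main}.

The separation in Theorem~\ref{thm:main} also justifies Bayesian inference on the partition without consistent estimation of the number of profiles.

\begin{corollary}[Posterior Consistency]\label{cor:post}
In the setting of Theorem~\ref{thm:main}, fix a true model with $B\ge B_0$. Take a prior on Dirichlet working models with $\log M\le\cC-\varepsilon B$ that gives positive mass to every Kullback--Leibler neighborhood of $P$. As the number of independent subjects tends to infinity, the posterior probability of $\cW=\cS$ tends to one almost surely.
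\end{corollary}

\section{Unrestricted Membership Distributions}
\citet{KG} point out that their construction permits other membership distributions, and they adopt the Dirichlet family because it is customary. For our question this choice is decisive. Call a true block \emph{split} if it meets at least two working blocks. Let $B_{\rm s}$ be the number of split blocks, and let $B_{\rm m}$ be the largest number of true blocks contained in a single working block. Put $B^\dagger=B_{\rm s}+B_{\rm m}$.

\begin{theorem}[Local Cost]\label{thm:free}
Suppose Assumption~\ref{as} holds, and allow $\omega$ to have any distribution.
\begin{enumerate}
\item[(a)] For every $\cW$, some working model with $M=K^{B^\dagger}$ has $Q=P$.
\item[(b)] There is a constant $c>0$ such that, if each true block has at least two observations, every working model with $\TV(P,Q)\le1/2$ has $\log(2M)\ge cB^\dagger$.
\end{enumerate}
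\end{theorem}

Moving one observation gives $B^\dagger\le2$, and so does merging all the blocks in pairs. In both cases $K^2$ profiles suffice, however large $B$ is. Corollary~\ref{cor:id} therefore fails without the Dirichlet restriction. On the other hand, a GoM splits every block of size at least two, so it needs exponentially many profiles under any membership distribution.

\section{Illustration with the PPMI Dimensions}
Theorem~\ref{thm:main} requires many blocks. The same contrast appears for fixed $B$ when the blocks and their misplaced pieces are informative enough. Call a set $A\subseteq S_b$ \emph{$\eta$-informative} if some function of $y_A$ equals $z_b$ with probability at least $1-\eta$ under the true model.

\begin{proposition}[Fixed Number of Blocks]\label{prop:finite}
Suppose each true block contains two disjoint $\eta$-informative sets, each inside one working block, and that these lie in different working blocks whenever the true block is split. There is $\eta_0>0$, depending only on $\balpha$, $B$ and $|\cW|$, such that for $\eta\le\eta_0$ the equality $Q=P$ implies $M\ge K^{B^\dagger}$. If in addition the working model is Dirichlet and $B_{\rm s}\ge1$, then $M\ge K^B$.
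\end{proposition}

The model selected for PPMI has $K=3$, four symptom groups and two periods. Consider a single population with these dimensions, so that $B=8$, and move the cut-point of one symptom group. Then $B_{\rm s}=B_{\rm m}=1$. Under the condition of Proposition~\ref{prop:finite}, exactly $9$ profiles are needed to reproduce $P$ with an unrestricted membership distribution. With a Dirichlet distribution at least $3^8=6561$ are needed, which is the number an LCM needs. We have not checked the condition on the PPMI data.

\section{Discussion}
Under a full-rank assumption and with many blocks, we have found how many extra profiles a Dirichlet BM$^3$ needs to hide a wrong block structure. When blocks have at least two observations the number is exponential, so moderate overspecification of $K$ does not threaten identifiability of the partition. This protection depends on the Dirichlet assumption. An analysis with a flexible membership distribution can lose it at $K^2$ profiles.

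Several questions remain. First, the constants $\delta$ and $B_0$ come from a compactness argument and are not explicit. The threshold concerns errors that tend to zero, and a fixed tolerance may permit fewer profiles. Second, Assumption~\ref{as} excludes binary symptoms when $K\ge3$, which the fixed-$K$ theory of \citet{KG} allows. Third, we have not treated latent subpopulations with different cut-points.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S.1\quad Preliminaries}
Fix a left inverse of each table, and let $\xi_e\in\mathbb R^K$ be column number $y_e$ of the left inverse belonging to $e$. These vectors are uniformly bounded, and
\[
\E_P[\xi_e\mid z_b=k]=\mathbf v_k\qquad(e\in S_b).
\]
Let $\bar\xi_A$ be their average over $A\subseteq\cI$, and put $\bar\xi=\bar\xi_{\cI}$. In a working model, let $q_u=\bigotimes_e\mu_{e,u}$. Write $m_e(u)$ and $\nu(u)$ for the means of $\xi_e$ and $\bar\xi$ under $q_u$.

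For a Dirichlet working model, put $\tau=\sum_u\beta_u$ and let $U$ have law $\bm\beta/\tau$. The \emph{associated LCM} is $Q^\circ=\E q_U$. By \citet{Seth}, we can write $\omega=\sum_lw_l\delta_{U_l}$, where the $U_l$ are independent copies of $U$ and the weights are those of Section~3. Thus each working block independently picks an index $l$ with probability $w_l$ and uses profile $U_l$. Two blocks pick the same index with probability $\E\sum_lw_l^2=1/(1+\tau)$. Consequently
\begin{equation}\label{eq:basic}
\TV(Q,Q^\circ)\le|\cW|\tau,\qquad
\Cov_Q(f,f')=\frac{\Cov(\E_{q_U}f,\E_{q_U}f')}{1+\tau},
\end{equation}
where $f$ and $f'$ are functions of two different working blocks.

We use the identity of \citet{CR} in the following form. If $Z_l$ are independent copies of a real variable $Z$ with $\|Z\|_\infty<1$, independent of the weights, then
\begin{equation}\label{eq:CR}
\E\Big(1-\sum_lw_lZ_l\Big)^{-\tau}=\exp\{-\tau\,\E\log(1-Z)\}.
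\end{equation}
Applied to linear forms, it shows that for fixed $\tau$ a compactly supported base measure and the law of its Dirichlet mean determine each other's moments, and hence each other.

\begin{lemma}\label{lem:C}
We have $C(P_{b,\pi})\le H(\pi)$. If $|S_b|\ge2$ and $\pi$ is uniform, then $C(P_{b,\pi})$ is at least a positive constant. For each $\varepsilon>0$ there is $L$ such that $|S_b|\ge L$ implies $C(P_{b,\pi})\ge H(\pi)-\varepsilon$ for all $\pi$.
\end{lemma}
\begin{proof}
For the first claim take $U=z_b$. For disjoint $A,A'\subseteq S_b$, data processing gives $C(P_{b,\pi})\ge I(y_A;y_{A'})$. At the uniform $\pi$, two observations have joint table $\bLambda_j\bLambda_{j'}^\top/K$ of rank $K\ge2$, so they are dependent. There are finitely many such tables, which gives the second claim. For the third, let $A,A'$ be the two halves of the block. By Chebyshev's inequality, the largest coordinates of $\bar\xi_A$ and $\bar\xi_{A'}$ both have index $z_b$ with probability $1-O(1/|S_b|)$, uniformly in $\pi$. Now use the uniform continuity of mutual information on laws on $[K]^2$.
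\end{proof}

\subsection*{S.2\quad Proof of Theorem~\ref{thm:means}}
Let $\nu\sim\cG$ and $X\sim\Dir(\balpha)$. In this subsection, subscripts on $\nu$ denote coordinates. Since $\E X=\E\nu$ and $\Cov X=\Cov\nu/(1+\tau)$,
\begin{equation}\label{eq:second}
\E\nu_k\nu_l=\frac{\alpha_k\alpha_l(\alpha_0-\tau)}{\alpha_0^2(1+\alpha_0)}\qquad(k\ne l).
\end{equation}
Hence $\tau\le\alpha_0$, and equality gives (i). From now on suppose $\sigma=\alpha_0-\tau>0$.

\medskip\noindent\textbf{Step 1: the transform.}
Write $(a)_n$ for the rising factorial. A variable $\zeta\sim\mathrm{Beta}(\tau,\sigma)$ has $\E\zeta^n=(\tau)_n/(\alpha_0)_n$. Compare Taylor series in the standard formula $\E(1-\ip xX)^{-\alpha_0}=\prod_k(1-x_k)^{-\alpha_k}$ and use \eqref{eq:CR}. For small $x$ this gives
\begin{equation}\label{eq:F}
\E(1-\ip xX)^{-\tau}=\E\prod_k(1-\zeta x_k)^{-\alpha_k}
=\exp\{-\tau\E\log(1-\ip x\nu)\}.
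\end{equation}
Substitute $s_k=1-x_k$ and $v=(1-\zeta)/\zeta$. By analytic continuation, whenever all $\operatorname{Re}s_k>0$,
\begin{equation}\label{eq:Psi}
\Psi(s):=c_\Psi\int_0^\infty v^{\sigma-1}\prod_k(s_k+v)^{-\alpha_k}\,dv
=\E\ip sX^{-\tau}=\exp\{-\tau\E\log\ip s\nu\}.
\end{equation}
Here $c_\Psi$ is determined by $\Psi(1,\ldots,1)=1$. The integral is holomorphic on $(\mathbb C\setminus(-\infty,0])^K$.

\medskip\noindent\textbf{Step 2: either the support is full or all mass is on the boundary.}
Write $|s|=(|s_1|,\ldots,|s_K|)$. If $|\arg s_k|\le3\pi/4$, then $|s_k+v|\ge(|s_k|+v)/3$. On this product of sectors the integral therefore gives
\begin{equation}\label{eq:der}
|s_k\partial_k\Psi(s)|\le c\,\Psi(|s|)\qquad(k\in[K]).
\end{equation}
If all $\operatorname{Re}s_k>0$, the last expression in \eqref{eq:Psi} and the bound $|\ip s\nu|\le\ip{|s|}\nu$ give $|\Psi(s)|\ge\Psi(|s|)$. The left side of \eqref{eq:der} is the modulus of the derivative of $\Psi$ with respect to $\arg s_k$. Hence there is an angle $\phi\in(\pi/2,3\pi/4)$ such that $|\Psi(s)|\ge\Psi(|s|)/2$ whenever all $|\arg s_k|<\phi$. On that set,
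\[
g(s)=-\frac1{\tau\Psi(s)}\sum_k\partial_k\Psi(s)
\]
is holomorphic and bounded by a constant times $\sum_k|s_k|^{-1}$.

When all $\operatorname{Re}s_k>0$ we have $g(s)=\E\ip s\nu^{-1}$. This is the Laplace transform of the image $\Pi$ of $dr\otimes\cG$ under the map $(r,\nu)\mapsto r\nu$, $r>0$. The function
\[
J(x)=\int\prod_k(x_k-x'_k)_+\,\Pi(dx')
\]
is continuous, has polynomial growth, and has Laplace transform $g(s)\prod_ks_k^{-2}$. This transform is integrable on the product of the lines $\operatorname{Re}s_k=1$. So $J(x)$ is a constant multiple of the integral of $\exp(\ip sx)g(s)\prod_ks_k^{-2}$ over these lines.

For $x\in(0,\infty)^K$, deform each line in turn to the two rays $1+r\exp(\pm i\phi)$, $r\ge0$. The region swept out lies in the sector and stays away from zero, and the factors $s_k^{-2}$ make the contributions of large arcs vanish. The new integral converges locally uniformly for complex $x$ with all $|\arg x_k|<\phi-\pi/2$. Hence $J$ is real analytic on $(0,\infty)^K$, and there $\Pi$ has the real analytic density $\partial_1^2\cdots\partial_K^2J$.

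If (ii) fails, this density vanishes on a nonempty open cone and so vanishes identically. Then $\cG$ is concentrated on the boundary of the simplex. We assume this for the rest of the proof. By \eqref{eq:second}, it forces $K\ge3$.

\medskip\noindent\textbf{Step 3: exactly one coordinate vanishes.}
For a nonempty proper subset $A\subset[K]$, let $\alpha_A$, $\nu_A$ and $X_A$ be the sums of the coordinates in $A$. In \eqref{eq:Psi}, take $s_k=r$ for $k\in A$ and $s_k=1$ otherwise, and let $r\to\infty$. Since $X_A\sim\mathrm{Beta}(\alpha_A,\alpha_0-\alpha_A)$, we have $\Psi(s)=r^{-\min(\alpha_A,\tau)+o(1)}$. By bounded convergence, $\E\log\ip s\nu/\log r\to\cG(\nu_A>0)$. Therefore
\begin{equation}\label{eq:cap}
\tau\,\cG(\nu_A>0)=\min(\alpha_A,\tau).
\end{equation}
Suppose $\cG(\nu_k=\nu_l=0)>0$ for some $k\ne l$. Then $\alpha_k+\alpha_l<\tau$, and \eqref{eq:cap} gives $\cG(\nu_k+\nu_l>0)=\cG(\nu_k>0)+\cG(\nu_l>0)$. This means $\nu_k\nu_l=0$ almost surely, contrary to \eqref{eq:second}. So exactly one coordinate of $\nu$ vanishes.

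Let $\kappa_n(\tau,\sigma)$ be the $n$th cumulant of $\mathrm{Beta}(\tau,\sigma)$. Modulo the squares $x_k^2$, the middle term of \eqref{eq:F} equals $\E\exp(\zeta\sum_k\alpha_kx_k)$. Take logarithms in \eqref{eq:F} and compare coefficients of $\prod_{k\in A}x_k$ with $|A|=n$:
\begin{equation}\label{eq:cum}
\tau(n-1)!\,\E\prod_{k\in A}\nu_k=\kappa_n(\tau,\sigma)\prod_{k\in A}\alpha_k.
\end{equation}
For $n=K-1$ the left side is positive for some $A$, and hence for every $A$. So every facet has positive mass, and \eqref{eq:cap} gives $\tau\cG(\nu_k=0)=\tau-\alpha_k>0$. Summing over $k$ yields $\tau=\alpha_0/(K-1)$.

\medskip\noindent\textbf{Step 4: the facets determine the parameters.}
Fix $k$ and positive numbers $s_l$ for $l\ne k$. Divide \eqref{eq:Psi} by its value at the point with the same $s_k$ and all other coordinates equal to one, and let $s_k\to\infty$. Apply monotone convergence to the integrals multiplied by $s_k^{\alpha_k}$, and bounded convergence to the exponent. We find that the conditional law of $\nu$ given $\nu_k=0$ satisfies \eqref{eq:Psi} with parameters $(\alpha_l)_{l\ne k}$, concentration $\tau-\alpha_k$, and the same $\sigma$. It therefore satisfies the corresponding form of \eqref{eq:cum}. Adding over the facets gives
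\begin{equation}\label{eq:facet}
\kappa_n(\tau,\sigma)=\sum_{k\notin A}\kappa_n(\tau-\alpha_k,\sigma)\qquad(1\le|A|=n\le K-1).
\end{equation}
For $n=1$ this shows that $(\tau-\alpha_k)/(\alpha_0-\alpha_k)$ does not depend on $k$. So all $\alpha_k$ equal some $a$. The two beta laws in \eqref{eq:facet} then have means $1/(K-1)$ and $1/(K-1)^2$, and parameter sums $Ka$ and $(K-1)a$.

A beta law with mean $\theta$ and parameter sum $r$ has $\kappa_2=\theta(1-\theta)/(r+1)$ and $\kappa_3/\kappa_2=2(1-2\theta)/(r+2)$. If $K\ge4$, dividing \eqref{eq:facet} for $n=3$ by \eqref{eq:facet} for $n=2$ gives
\[
\frac{(K-1)a+2}{Ka+2}=1+\frac{K-3}{(K-1)(K-2)}.
\]
This is impossible, since the left side is less than one. If $K=3$, the case $n=2$ reads $4(2a+1)=3(3a+1)$. Hence $a=1$ and $\tau=3/2$.

For these parameters, substituting $v=t^2$ and taking residues gives
\[
\Psi(s)=\prod_{k<l}\frac2{\sqrt{s_k}+\sqrt{s_l}}.
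\]
For $Z\sim\mathrm{Beta}(\frac12,\frac12)$ one has $\E\log\{s_kZ+s_l(1-Z)\}=2\log\{(\sqrt{s_k}+\sqrt{s_l})/2\}$. So the measure in (iii) satisfies \eqref{eq:Psi}. By the remark after \eqref{eq:CR}, it has the required Dirichlet mean and is the only measure that does. Finally, (i) occurs by Sethuraman's representation, and (ii) occurs in the arcsine example of Section~1.2. \qed

\subsection*{S.3\quad Proof of Theorem~\ref{thm:main}(a)}
Suppose the claim fails for some $\varepsilon$. Then there is a sequence of true models and Dirichlet working models with
\[
B\to\infty,\qquad\TV(P,Q)\to0,\qquad\cW\ne\cS,\qquad\log M\le\cC-\varepsilon B.
\]
All limits are taken along this sequence, and we pass to subsequences freely. Choose distinct observations $e,e'$ that share a block in exactly one of $\cS$ and $\cW$. We may assume that it is always the same one of the two partitions.

\medskip\noindent\textbf{Step 1: reductions.}
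Take $L\ge2$ from Lemma~\ref{lem:C} with $\varepsilon/2$ in place of $\varepsilon$. In each true block with more than $L$ observations keep only $L$, retaining $e$ and $e'$. The marginals of $P$ and $Q$ have the same forms as before, with the same $B$ and $M$, and their distance does not increase. By Lemma~\ref{lem:C}, $\cC$ decreases by at most $\varepsilon B/2$. So we may assume that all $|S_b|\le L$ and that $\log M\le\cC-\varepsilon B/2$. Then $N=|\cI|$ lies between $B$ and $LB$.

Define the type of a block as its multiset of tables, and order the observations in blocks of the same type alike. There are finitely many types $h$, and we may assume that their proportions converge to limits $\rho_h$. Write $P_{h,\pi}$ for the block law of type $h$, extended linearly to $\pi\in\mathbb R^K$. Since $0\le C(P_{h,\pi})\le\log K$ on the simplex, there is a fixed $\pi^*\in\Delta^{K-1}$ with
\begin{equation}\label{eq:gap}
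\limsup\frac{\log M}B<\sum_h\rho_hC(P_{h,\pi^*}).
\end{equation}

Under $P$, the first coordinates of any two distinct vectors $\xi_f,\xi_{f'}$ have covariance at least $\operatorname{Var}\pi_1>0$. By \eqref{eq:basic}, $\tau$ is bounded along the terms with $|\cW|\ge2$. If $|\cW|=1$, then $Q$ depends on $\bm\beta$ only through $\bm\beta/\tau$, and we set $\tau=1$. We may now assume that
\[
\tau\to\tau_*\in[0,\infty),\qquad\max_{W\in\cW}|W|/N\to f_*,\qquad
(\nu(U),m_e(U),m_{e'}(U))\Rightarrow(\nu,m,m').
\]
Let $\cG$ be the law of $\nu$. We will show that its support omits $\pi^*$ and also equals the simplex.

\medskip\noindent\textbf{Step 2: comparison with the associated LCM.}
For a set $\cY$ of response patterns and $\gamma\in(0,1)$, let $\cY^\gamma$ be its Hamming neighborhood of radius $\gamma N$. We claim that
\begin{equation}\label{eq:dom}
Q(\cY^\gamma)\ge\tfrac12(\gamma/2)^\tau\,Q^\circ(\cY).
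\end{equation}
Draw $y^\circ\sim q_{U_1}$. Build $y\sim Q$ by copying $y^\circ$ on the working blocks that pick index $1$ and drawing the other blocks afresh. The fraction of observations not copied is independent of $y^\circ$, and its mean given the weights is $1-w_1$. Since $\Pr(1-w_1\le\gamma/2)=(\gamma/2)^\tau$, Markov's inequality gives \eqref{eq:dom}.

Call a sequence of nonnegative statistics $D(y)$ \emph{stable} if changing one observation changes $D$ by at most $c/N$, for a fixed $c$. The $\gamma N$-neighborhood of $\{D>2c\gamma\}$ then lies in $\{D>c\gamma\}$. Since $\tau$ is bounded and $\TV(P,Q)\to0$, \eqref{eq:dom} shows that
\begin{equation}\label{eq:transfer}
\text{a stable $D$ that tends to $0$ in $P$-probability also does so in $Q^\circ$-probability.}
\end{equation}

Under $P$ the blocks are independent given $\pi$ and have bounded size. So $\bar\xi_A-\pi\to0$ in probability whenever $|A|\to\infty$. Under $Q^\circ$ we have $\bar\xi-\nu(U)\to0$ in probability. Applying \eqref{eq:transfer} to the distance from $\bar\xi$ to $\Delta^{K-1}$ shows that $\cG$ is concentrated on the simplex.

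\medskip\noindent\textbf{Step 3: the support of $\cG$ omits $\pi^*$.}
For a block law $q$, put $\Phi(q)=H(q)-C(q)$. This is the largest average entropy in a representation of $q$ as a mixture of product laws. By Carath\'eodory's theorem, allowing infinite mixtures does not change it. The probability measures on the set of product laws form a weakly compact set, so $\Phi$ is upper semicontinuous. Put
\[
H^*=\sum_h\rho_hH(P_{h,\pi^*}),\qquad\Phi^*=\sum_h\rho_h\Phi(P_{h,\pi^*}).
\]

In this step $h$ ranges over the types with $\rho_h>0$. Let $\hat p_h(y)$ be the empirical distribution of the responses of the blocks of type $h$. Let $\bar q_h(u)$ be the average of the marginals of $q_u$ on these blocks. The statistic $\|\hat p_h-P_{h,\bar\xi}\|_1$ is stable and tends to zero under $P$. By \eqref{eq:transfer} and the law of large numbers given $U$, under $Q^\circ$ we have
\begin{equation}\label{eq:emp}
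\hat p_h-P_{h,\nu(U)}\to0,\qquad\bar q_h(U)-P_{h,\nu(U)}\to0\qquad\text{in probability}.
\end{equation}
Each block marginal of $q_u$ is a product law. So, uniformly in $u$,
\begin{equation}\label{eq:ent}
H(q_u)\le B\sum_h\rho_h\Phi(\bar q_h(u))+o(B).
\end{equation}
Under $q_u$, the variable $-\log q_u(y)$ has mean $H(q_u)$ and variance $O(B)$, because the alphabets are bounded.

For $\eta,\gamma>0$, let $\cY$ be the set of $y$ such that
\[
\max_h\|\hat p_h(y)-P_{h,\pi^*}\|_1\le\gamma
\quad\text{and}\quad\max_uq_u(y)\ge\exp\{-B(\Phi^*+\eta)\}.
\]
Suppose $\pi^*$ is in the support of $\cG$. Then $\nu(U)$ lies in any fixed neighborhood of $\pi^*$ with probability bounded away from zero. Take the neighborhood small enough. Then \eqref{eq:emp}, \eqref{eq:ent}, upper semicontinuity and Chebyshev's inequality give $\liminf Q^\circ(\cY)>0$. By \eqref{eq:dom}, $\liminf P(\cY^\gamma)>0$.

On the other hand, $|\cY|\le M\exp\{B(\Phi^*+\eta)\}$. Given $\eta$, take $\gamma$ small enough that a Hamming ball of radius $\gamma N$ has at most $\exp(\eta B)$ points. Every $y\in\cY^\gamma$ has $\hat p_h(y)$ within $O(\gamma)$ of $P_{h,\pi^*}$. The law $P$ is invariant under permutations of blocks of the same type, so $P(y)$ is at most the reciprocal of the product of the corresponding multinomial coefficients. By Stirling's formula, $P(y)\le\exp\{-B(H^*-\eta)\}$ for small $\gamma$ and large $B$. Hence
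\[
P(\cY^\gamma)\le M\exp\{-B(H^*-\Phi^*-3\eta)\}.
\]
For small $\eta$ this tends to zero by \eqref{eq:gap}, a contradiction.

\medskip\noindent\textbf{Step 4: reduction to cases (i) and (iii) of Theorem~\ref{thm:means}.}
Suppose $f_*>0$, and let $W$ be a largest working block. The statistic $\bar\xi_W$ has the same law under $Q$ and $Q^\circ$, and this law tends to $\Dir(\balpha)$. The statistic $\|\bar\xi_W-\bar\xi\|$ is stable and tends to zero under $P$. By \eqref{eq:transfer}, the law of $\bar\xi_W$ under $Q^\circ$ also tends to $\cG$. So $\cG=\Dir(\balpha)$, which has full support, contrary to Step~3.

Hence $f_*=0$. Given $\omega$, the working blocks are independent, so under $Q$
\begin{equation}\label{eq:lln}
\bar\xi-\sum_lw_l\,\nu(U_l)\to0\qquad\text{in probability}.
\end{equation}
The expected weight beyond index $l$ is $\{\tau/(1+\tau)\}^l$, which is uniformly small for large $l$. Therefore Dirichlet means of continuous functions of $(\nu(U),m_e(U),m_{e'}(U))$ converge jointly in law to those of $(\nu,m,m')$ with concentration $\tau_*$. Here $w_1=1$ if $\tau_*=0$. In particular the Dirichlet mean $X$ of $\nu$ has law $\Dir(\balpha)$. If $\tau_*=0$, then again $\cG=\Dir(\balpha)$, which is excluded.

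So $\tau_*>0$, and we now write $\tau$ for $\tau_*$. By Step~3, case (i) or case (iii) of Theorem~\ref{thm:means} holds. Set $r=2$ in case (i) and $r=3$ in case (iii). In both cases the coordinates of $\nu$ satisfy
\begin{equation}\label{eq:null}
\nu_1\cdots\nu_r=0\qquad\text{almost surely}.
\end{equation}

\medskip\noindent\textbf{Step 5: the pair $e,e'$ cannot be wrongly split.}
Suppose $e,e'$ share a true block but not a working block. Let $(X,Y,Y')$ be the Dirichlet mean of $(\nu,m_1,m'_2)$. Under $P$, the variables $\xi_{e,1}$, $\xi_{e',2}$ and $\xi_{e,1}\xi_{e',2}$ have conditional means $\pi_1$, $\pi_2$ and $0$ given $\pi$. Under $Q$, the first two are independent given $\omega$. Multiply each of the three by a bounded Lipschitz function of $\bar\xi$, take expectations under $P$ and $Q$, and pass to the limit using \eqref{eq:lln}. This gives
\[
\E[Y\mid X]=X_1,\qquad\E[Y'\mid X]=X_2,\qquad\E[YY'\mid X]=0.
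\]
By \eqref{eq:CR}, for small $x,t,t'$,
\[
F(x,t,t'):=\E(1-\ip xX-tY-t'Y')^{-\tau}
=\exp\{-\tau\E\log(1-\ip x\nu-tm_1-t'm'_2)\}.
\]
At $t=t'=0$ the three conditional means give $\partial_tF=\partial_{x_1}F$, $\partial_{t'}F=\partial_{x_2}F$ and $\partial_t\partial_{t'}F=0$. Hence $\partial_t\partial_{t'}\log F=-(\partial_{x_1}\log F)(\partial_{x_2}\log F)$, that is,
\[
\E\frac{m_1m'_2}{(1-\ip x\nu)^2}
=-\tau\,\E\frac{\nu_1}{1-\ip x\nu}\;\E\frac{\nu_2}{1-\ip x\nu}.
\]
By \eqref{eq:null}, the coefficient of $x_1\cdots x_r$ on the left is zero. Both expectations on the right have nonnegative Taylor coefficients. The coefficient in their product is at least $\E\nu_1^2\,\E\nu_2^2>0$ in case (i), and at least $2\,\E(\nu_1^2\nu_3)\,\E\nu_2^2>0$ in case (iii). This is a contradiction.

\medskip\noindent\textbf{Step 6: the pair $e,e'$ cannot be wrongly merged.}
Suppose $e,e'$ share a working block but not a true block. Then
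\[
\E_P[\ip{\xi_e}{\xi_{e'}}\mid\pi]=\|\pi\|_2^2,\qquad
\E_Q[\ip{\xi_e}{\xi_{e'}}\mid\omega]=\sum_u\omega_u\ip{m_e(u)}{m_{e'}(u)}.
\]
Let $(X,Y)$ be the Dirichlet mean of $(\nu,\ip m{m'})$. As in Step~5, we obtain $\E[Y\mid X]=\|X\|_2^2$.

In case (i), condition on the weights and on all the draws of $\nu$. This gives $\E[Y\mid X]=\sum_kX_k\,\E[\ip m{m'}\mid\nu=\mathbf v_k]$, which is linear in $X$ and cannot equal $\|X\|_2^2$ almost surely.

In case (iii), differentiating \eqref{eq:CR} once gives
\[
\E\frac{\|X\|_2^2}{(1-\ip xX)^{5/2}}
=\E(1-\ip xX)^{-3/2}\cdot\E\frac{\ip m{m'}}{1-\ip x\nu}.
\]
Let $a_n,b_n,c_n$ be the coefficients of $x_1\cdots x_n$ in these three expectations, in order. The first two are symmetric in $x$, so the third is too, and $a_n=\sum_l\binom nlb_{n-l}c_l$. The moments of $\Dir(1,1,1)$ give $a_n=(5/2)_n(6+4n)/(3)_{n+2}$ and $b_n=(3/2)_n/(3)_n$. Thus
\[
\begin{array}{c|cccc}
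n&0&1&2&3\\\hline
a_n&1/2&5/12&49/144&9/32\\
b_n&1&1/2&5/16&7/32\\
c_n&1/2&1/6&5/288&-1/96
\end{array}
\]
But \eqref{eq:null} requires $c_3=0$. This contradiction completes the proof. \qed

\subsection*{S.4\quad Proofs of Theorem~\ref{thm:main}(b) and the Corollaries}
We use the following soft covering bound \citep[see][Section~VII]{Cuff}. Let $(U,y)$ take finitely many values, and put $\imath=\log\{p(y\mid U)/p(y)\}$. For every real $t$ and positive integer $M'$, there are $u_1,\ldots,u_{M'}$ with
\[
\TV\Big(\frac1{M'}\sum_ip(\cdot\mid u_i),\,p\Big)\le\Pr(\imath>t)+\sqrt{\exp(t)/M'}.
\]

Take $L$ from Lemma~\ref{lem:C} with $\varepsilon/4$ in place of $\varepsilon$, and fix $\pi$. Independently across blocks, let $U^{(b)}$ attain $C(P_{b,\pi})$ if $|S_b|<L$, and let $U^{(b)}=z_b$ otherwise. For $U=(U^{(1)},\ldots,U^{(B)})$, the variable $\imath$ is a sum of independent terms $\imath_b$ and has mean at most $\cC+\varepsilon B/4$.

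The second moments of the $\imath_b$ are bounded uniformly in $b$ and $\pi$. Indeed $\Pr(\imath_b<-t)\le\exp(-t)$, while $\imath_b$ is at most $-\log P_{b,\pi}(y_{S_b})$ for a short block and at most $-\log\pi_{z_b}$ for a long one. In both cases the relevant alphabet is bounded. Take $t=\cC+\varepsilon B/2$ and $M'=\lceil\exp(\cC+3\varepsilon B/4)\rceil$. By Chebyshev's inequality, $\bigotimes_bP_{b,\pi}$ is within $O(1/B)$ of a mixture of $M'$ product laws.

Round $\pi$ to a nearest point of $\Delta^{K-1}\cap B^{-2}\mathbb Z^K$. This changes $P$ by at most $K/B$ in total variation. Mixing the approximations over the grid gives an LCM within $O(1/B)$ of $P$. It has at most $(B^2+1)^KM'\le M$ classes when $B$ is large. Duplicate classes to obtain exactly $M$ classes of positive weight. Use this as the associated LCM of a Dirichlet working model with partition $\cW$ and $\tau=1/(B|\cW|)$. The first bound in \eqref{eq:basic} proves Theorem~\ref{thm:main}(b).

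For Corollary~\ref{cor:id}, Lemma~\ref{lem:C} gives $\cC\ge2c_0B$ in case (a), for some $c_0>0$. In case (b) it gives $\cC\ge(1-\varepsilon/2)B\log K$ for large $L$. Apply Theorem~\ref{thm:main}(a) with $c_0$ and with $(\varepsilon/2)\log K$, respectively.

For Corollary~\ref{cor:post}, the theorem of \citet{Schwartz} states that if $P$ is in the Kullback--Leibler support of the prior, then the posterior mass of each weak neighborhood of $P$ tends to one almost surely. The sample space is finite, so $\{Q:\TV(P,Q)<\delta\}$ is such a neighborhood. By Theorem~\ref{thm:main}(a), every permitted model in it has $\cW=\cS$. \qed

\subsection*{S.5\quad Proof of Theorem~\ref{thm:free}}
(a) Index the profiles by $(u',u'')\in[K]^{B_{\rm s}}\times[K]^{B_{\rm m}}$. Give an observation $e$ in a split block $b$ the distribution $\lambda_{e,u'_b}$. In each working block, number the true blocks that it contains, and give an observation $e$ in the $i$th of them the distribution $\lambda_{e,u''_i}$. Draw $\pi\sim\Dir(\balpha)$, draw the memberships $z'$ of the split blocks independently from $\pi$, and set $\omega=\delta_{z'}\otimes\pi^{\otimes B_{\rm m}}$. All pieces of a split block then share a membership. Given $\pi$, the memberships of all true blocks are independent with law $\pi$. So $Q=P$.

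\medskip\noindent
(b) The idea is that a few profiles cannot correlate with most response patterns. It is familiar from lower bounds for random access codes \citep{ANTV}.

Color the working blocks independently with two equally likely colors. Each split block meets both colors with probability at least $1/2$, so some coloring achieves this for at least $B_{\rm s}/2$ of them. Since $\max(B_{\rm s}/2,B_{\rm m})\ge B^\dagger/3$, we can choose $n\ge B^\dagger/3$ true blocks, and distinct observations $e_i,e'_i$ in the $i$th, such that one of the following holds:
\begin{enumerate}
\item[(1)] no working block contains both some $e_i$ and some $e'_{i'}$;
\item[(2)] all $2n$ observations lie in one working block.
\end{enumerate}
Put $Z_i=\xi_{e_i,1}$ and $Z'_i=\xi_{e'_i,1}$, and let $\bar Z'$ be the average of the $Z'_i$. Define
\[
T=\sum_iZ_i(Z'_i-\bar Z'),\qquad
t_W(u)=\sum_{i:\,e_i\in W}m_{e_i,1}(u)(Z'_i-\bar Z').
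\]
Let $n_W$ be the number of $i$ with $e_i\in W$. In case (1), condition under $Q$ on $\omega$ and $Z'$. The contributions of the working blocks to $T$ are independent. The contribution of $W$ has mean $\sum_u\omega_ut_W(u)$ and variance at most $c_1n_W+\max_ut_W(u)^2$, for a constant $c_1$. Hence
\[
\E_Q[T^2\mid Z']\le V:=c_1n+\max_u\Big(\sum_Wt_W(u)\Big)^2+\sum_W\max_ut_W(u)^2.
\]
In case (2) the same bound follows by conditioning on $Z'$ and the profile of the one block. In both cases $Q(T^2>10V)\le1/10$.

Under $P$ and given $\pi$, the $Z'_i-\pi_1$ are independent, bounded and centered. Each $t_W(u)$ is a linear combination of them whose squared coefficients sum to $O(n_W)$. The same holds for $\sum_Wt_W(u)$ with $O(n)$. Hoeffding's inequality and a union bound over $u$ give $\E_PV\le c_2n\log(2M)$. Also $T/n-\pi_1(1-\pi_1)$ has second moment $O(1/n)$. So there are constants $c_3>0$ and $n_0$ such that $P(T\ge c_3n)\ge9/10$ for $n\ge n_0$.

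If $n\ge n_0$ and $c_3^2n>100c_2\log(2M)$, Markov's inequality gives $P(T^2>10V)\ge8/10$, and so $\TV(P,Q)\ge7/10$. Therefore $\TV(P,Q)\le1/2$ implies $\log(2M)\ge c_3^2n/(100c_2)$ when $n\ge n_0$. The case $n<n_0$ is covered by decreasing the constant, since $\log(2M)\ge\log2$. \qed

\subsection*{S.6\quad Proof of Proposition~\ref{prop:finite}}
Let $q_{\min}>0$ be the smallest probability of a value of $(z_1,\ldots,z_B)$. It depends only on $\balpha$ and $B$. Since $P=Q$, we can realize the latent variables of both models on one probability space with a common $y$. Let $W_0$ be a working block that contains $B_{\rm m}$ true blocks, and let $U_0$ be its profile.

Consider a true block $b$ that is split or contained in $W_0$. Let $A,A'$ be its informative sets, with estimators $\hat z,\hat z'$. If $b$ is split, label them so that $A'$ lies outside $W_0$. Draw a fresh $y^*_A$ from profile $U_0$. The profiles of the working blocks are exchangeable, so in either case $(y^*_A,y_{A'})$ has the law of $(y_A,y_{A'})$. Thus $\hat z(y^*_A)=\hat z'(y_{A'})=z_b$ except with probability at most $3\eta$.

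We have guessed the memberships of $B^\dagger$ blocks from $U_0$ and independent randomness, with error probability at most $3B\eta$. Given that randomness, the guess takes at most $M$ values. If $M<K^{B^\dagger}$, the error probability is at least $q_{\min}$. This proves the first claim when $3B\eta<q_{\min}$.

Now let the working model be Dirichlet, and take a split block. By \eqref{eq:basic} and the Cauchy--Schwarz inequality, the indicators of $\hat z(y_A)=1$ and $\hat z'(y_{A'})=1$ have correlation at most $1/(1+\tau)$. Under $P$ their correlation is $1-O(\eta)$, with a constant depending only on $\balpha$. So $\tau=O(\eta)$ for small $\eta$, and \eqref{eq:basic} lets us couple $y$ with $y^\circ\sim Q^\circ$ so that they differ with probability at most $|\cW|\tau$. Applied to $y^\circ$, each estimator errs with probability at most $\eta+|\cW|\tau$. Repeat the guessing argument for all $B$ blocks, using the class of the LCM $Q^\circ$ in place of $U_0$. The error probability is at most $3B(\eta+|\cW|\tau)$, which is less than $q_{\min}$ for small $\eta$. Hence $M\ge K^B$. \qed

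\end{document}
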